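# Online Learning with the Least RAM via Rare Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits per coordinate are needed to learn smooth convex losses online against an adaptive adversary. For logistic regression, average regret $\epsilon$ takes $\frac34\log_2(1/\epsilon)$ bits per coordinate, up to an additive $O(\log\log(1/\epsilon))$. Gradient descent with randomized rounding uses $\log_2(1/\epsilon)$ bits, and a trained model of the same quality fits in $\frac12\log_2(1/\epsilon)$. So randomized rounding is not optimal, yet no algorithm can train in the memory that suffices for prediction. We give the corresponding law for every modulus of smoothness. The algorithm stores coarse weights and offsets their rounding error with rare, large corrections that the adversary cannot anticipate. The lower bound covers arbitrary encodings of the learner's state, and its adversary simply runs gradient ascent.

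## 1. Introduction

The size of a trainable model is often limited by the number of bits kept for each weight. Golovin et al. (2013) showed that online gradient descent (OGD) can keep its weights on a coarse grid if every update is rounded at random. Their guarantee holds against an adversary who adapts to past weights. A grid of spacing $\epsilon$ adds regret of order $\epsilon$ per update, so average regret $\epsilon$ costs about $\log_2(1/\epsilon)$ bits per coordinate. They describe this term as unavoidable at a fixed resolution.

They also found that a finished model tolerates much coarser rounding than a model in training. The same gap appears in neural network training, where low-precision weights are commonly backed by a high-precision copy.

Is randomized rounding the best use of a given amount of memory? And does training really need more memory than prediction? Both questions concern all algorithms, including those that share memory among coordinates or store nothing resembling a weight vector.

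We answer both for adaptive adversaries. Let $\omega$ be the modulus of continuity of the partial derivatives of the loss, and let $\kappa$ solve

$$\kappa\,\omega(\epsilon\kappa^3)=2. \tag{1}$$

The best learner saves $\log_2\kappa$ bits per coordinate over randomized rounding, up to a doubly logarithmic term. Table 1 shows the main cases.

| Losses | Storing a trained model | **Optimal training** | Randomized rounding |
|---|---|---|---|
| Lipschitz only | $1$ | $1$ | $1$ |
| $\alpha$-Hölder gradients | $\frac1{1+\alpha}$ | $\frac{1+2\alpha}{1+3\alpha}$ | $1$ |
| Lipschitz gradients; logistic loss | $\frac12$ | $\frac34$ | $1$ |

*Table 1. Bits per coordinate for average regret $\epsilon$, as a multiple of $\log_2(1/\epsilon)$. The middle column is both necessary and sufficient.*

**Contributions.** We prove the following.

1. A learner using only gradients attains average regret $O(\epsilon)$ with $\log_2\frac1{\epsilon\kappa}+O(\log\log\frac1\epsilon)$ bits per coordinate.
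2. Every learner needs $\log_2\frac1{\epsilon\kappa}-O(1)$ bits. The bound $\frac34\log_2\frac1\epsilon-O(1)$ already holds for logistic regression with one binary feature per example.
3. For Lipschitz gradients, the minimax regret with $b$ bits per coordinate in dimension $d\ge2b^2$ is $d(\sqrt T+2^{-4b/3}T)$, up to factors polynomial in $b$.
4. The square-root regret of per-coordinate learning rates is attainable with $(\frac38+\gamma)\log_2T+O(1)$ bits per coordinate, for any $\gamma>0$. Randomized rounding uses $\frac12\log_2T$, and the constant $\frac38$ is optimal.

## 2. Related Work

**Low-Precision Training.** Randomized rounding is widely used in deep learning (Gupta et al., 2015), and its convex analyses have an error floor proportional to the grid spacing (Golovin et al., 2013; Li et al., 2017). Other methods reduce the error by keeping a second vector. Examples are an error buffer (Seide et al., 2014), a precise running average (Yang et al., 2019), and a momentum buffer that absorbs rounding error (Nikdan et al., 2026). We count every bit carried between rounds. Our residual is a bounded error buffer that is never stored in full.

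**Learning with Bounded Memory.** Lu and Lu (2011) prove a regret lower bound of $\Omega(T/m)$ for two actions and $m$-state automata. We instead bound the total memory of many coordinates. Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023) study memory sublinear in the number of experts. The last of these treats adaptive adversaries. Its lower bound, like ours, regards the memory at the start of a time window as a short message. Memory–query tradeoffs in convex optimization (Marsden et al., 2022; Menart et al., 2026) concern memory superlinear in the dimension. These works do not determine the precision needed per weight for smooth losses.

**Sampling and Hidden Randomness.** Counting from randomly chosen stream positions goes back to Alon et al. (1999). Discarding random state as soon as it has affected an output is the idea behind sketch switching (Ben-Eliezer et al., 2020). We use both ideas. We also follow Golovin et al. in setting learning rates with the counter of Morris (1978).

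## 3. Learning with Coarse Weights and Rare Corrections

The feasible set is $[-1,1]^d$. On round $t$ the adversary chooses a nonempty set $A_t$ of *active* coordinates and a differentiable convex loss $f_t$ that depends only on them. The adversary knows the algorithm and all earlier plays, but cannot see the learner's coins or memory. The learner is told $A_t$, plays $x_{t,i}\in[-1,1]$ for $i\in A_t$, and observes $g_t=\nabla f_t(x_t)$.

Taking every coordinate active gives standard online convex optimization. In linear prediction, $A_t$ is the support of the feature vector, which is seen before predicting.

Let $\tau_i$ count the rounds in which $i$ is active. The game has *horizon* $T$ if $\tau_i\le T$ for all $i$. We measure regret against the best point in hindsight:

$$\mathrm{Regret}=\sum_tf_t(x_t)-\min_{u\in[-1,1]^d}\sum_tf_t(u).$$

A learner uses $b$ *bits per coordinate* if its entire state between rounds always fits in $bd$ bits.

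Let $\omega:(0,\infty)\to(0,2]$ be nondecreasing and concave. A loss is *$\omega$-smooth* if $|\partial_if|\le1$ and

$$|\partial_if(x)-\partial_if(x')|\le\omega(|x_i-x'_i|)$$

whenever $x$ and $x'$ differ only in coordinate $i$. The choice $\omega\equiv2$ imposes no smoothness, and $\omega(u)=\min(Lu^\alpha,2)$ gives Hölder gradients. Logistic loss with features in $[-1,1]$ has $\alpha=1$ and $L=1/4$.

Equation (1) has a unique solution $\kappa\ge1$. Define

$$b^*(\epsilon)=\log_2\frac1{\epsilon\kappa}.$$

Call $\epsilon=2^{-\ell}$, with $\ell$ an integer, *small* if $\epsilon\le\min\{1/64,\ \omega(1)^3/8\}$. This ensures $\epsilon\kappa^3\le1$.

### 3.1 Regret Bounds for Rare Corrections

We first describe the algorithm for one coordinate, ignoring storage. Its inputs are two powers of two, $\epsilon\le1$ and $p\le1/2$. Let $k\ge1$ be the largest power of two for which

$$z:=4\epsilon k^3/p\le1\qquad\text{and}\qquad k\,\omega(z)\le2,$$

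or $k=1$ if there is none. Set $\eta=p\epsilon$ and $\rho=4\epsilon k^2/p$.

**The Grid.** The grid $\mathcal G\subset[-1,1]$ contains $0$ and $\pm1$, and becomes finer near the boundary. Its spacing is $\epsilon$ where $1-|y|\le1/k$. Its spacing is $2^j\epsilon$ where $1-|y|\in[2^j/k,\,2^{j+1}/k]$, for $0\le j<\log_2k$. Thus

$$|\mathcal G|=\frac{2(1+\log_2k)}{\epsilon k}+1.$$

Let $\delta_+(y)$ and $\delta_-(y)$ be the gaps above and below $y\in\mathcal G$, with the outward gap at $\pm1$ taken to be $\epsilon$. Define

$$K(y)=\frac{\min(\delta_+(y),\delta_-(y))}{\epsilon}-1,\qquad\lambda_\pm(y)=\frac{\eta}{\delta_\pm(y)-\eta K(y)}.$$

Write $\mathrm{clip}_K$ for projection onto $[-K,K]$.

> **Algorithm 1: OGD with rare corrections, one coordinate**
>
> Initialize $y=s=c=0$ and draw $a\sim\mathrm{Bernoulli}(p)$. Whenever the coordinate is active, let $K=K(y)$ and do the following.
>
> 1. Draw $\xi\sim\mathrm{Bernoulli}(1/k^2)$ and play $x=y+\rho\,a\,\xi\,c$.
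> 2. Observe the partial derivative $g$. Draw $\sigma\in\{-1,+1\}$ with mean $-g$.
> 3. Set $c\leftarrow\mathrm{clip}_K(c+\sigma)$.
> 4. If $s\ne\sigma K$, set $s\leftarrow s+\sigma$. Otherwise $s$ *overflows*, and with probability $\lambda_\sigma(y)$ we *jump*: set $y\leftarrow\mathrm{clip}_1(y+\sigma\delta_\sigma(y))$ and $s,c\leftarrow0$.
> 5. If $\xi=1$, set $c\leftarrow0$ and redraw $a$.

Proofs not given in the text are in the Appendix.

**Theorem 3.1.** *Run an independent copy of Algorithm 1 on each coordinate, against any adaptive adversary with $\omega$-smooth losses. All plays are feasible, and each coordinate $i$ satisfies*

$$\mathbb E\max_{|u|\le1}\sum_{t:\,i\in A_t}g_{t,i}(x_{t,i}-u)\le\frac2{p\epsilon}+16\,\epsilon\,\mathbb E\tau_i.$$

By convexity, the sum of these bounds controls the expected regret. The cost per update is $O(\epsilon)$, although the grid spacing is of order $k\epsilon$ away from the boundary.

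The intuition is as follows. The residual $s$ absorbs oscillating gradients exactly, so rounding noise arises only on overflows. Each overflow costs about $k\epsilon$. But overflows signal a trend in the gradients, and adding $4\epsilon c$ to the play would earn that cost back.

We can afford to store $c$ only when $a=1$. An adversary who knew $a$ could confine its trends to the other coordinates. We therefore apply the correction on one random round in about $k^2$, scaled up to have the right mean, and then redraw $a$. Such a correction has size up to $z$, and its curvature cost is of order $\epsilon k\,\omega(z)$ per round. Keeping this at $O(\epsilon)$ leads to Eq. (1).

### 3.2 Data Structures

Storing $s$ would use up the $\log_2k$ bits that the coarse grid saves. We avoid this by drawing the jump coins in advance and tracking only those that succeed.

**Lemma 3.2.** *Algorithm 1 can be simulated exactly by storing $y$, one flag bit, and an optional record of $O(1+\log k)$ bits. Conditional on all losses, plays, signs $\sigma$, coins $\xi$ and jumps so far, the coordinates need records independently, each with probability at most $5p$.*

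A small group of coordinates can then share a fixed pool of records. This gives a hard memory limit.

**Theorem 3.3.** *Let $\epsilon=2^{-\ell}$ be small, let $p\in[1/\ell,1/2]$ be a power of two, and let $d\ge\ell/p$. There is a learner using*

$$b^*(\epsilon)+O(p\ell+\log\ell)$$

*bits per coordinate such that, against every adaptive adversary with $\omega$-smooth losses,*

$$\mathbb E[\mathrm{Regret}]\le\frac{11d}{p\epsilon}+27\,\epsilon\sum_i\mathbb E\tau_i.$$

*The implied constant is absolute, and the learner need not know the horizon.*

### 3.3 Approximate Feature Counts

Rare features should receive larger learning rates and fewer bits than common ones. A randomized counter chooses $\epsilon$ separately for each coordinate.

**Theorem 3.4.** *Let $\omega(u)=\min(Lu,2)$ and $\gamma>0$. There are a constant $C=C(L,\gamma)$ and a learner with*

$$\mathbb E[\mathrm{Regret}]\le C\sum_i\sqrt{1+\mathbb E\tau_i},$$

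*whose expected storage for coordinate $i$ is at most $(\frac38+\gamma)\log_2(1+\mathbb E\tau_i)+C$ bits on every round. If the horizon $T\ge2$ is known and $d\ge C\log T$, the same regret bound holds with a hard limit of $(\frac38+\gamma)\log_2T+C$ bits per coordinate.*

## 4. Training Time versus Prediction Time

The next theorem shows that no other use of memory does appreciably better. It allows the learner to see each loss function in full, to know the round number, and to reread an unlimited private random string for free.

**Theorem 4.1.** *Let $\epsilon$ be small, $d\ge1$ and $T\ge2/\epsilon$. There is an adaptive adversary with horizon $T$ and $\omega$-smooth losses, with all coordinates active, against which $\mathbb E[\mathrm{Regret}]\le\epsilon dT$ requires*

$$b\ge b^*(\epsilon)-21.$$

*For every power of two $\epsilon\le1/64$ and $T\ge2/\epsilon$, there is also an adversary for logistic regression against which the same guarantee requires*

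$$b\ge\tfrac34\log_2(1/\epsilon)-21.$$

*Its examples cycle $T$ times through the standard basis vectors.*

Neither adversary depends on the learner, and both use constant work per active coordinate. The proof bounds the entropy of the state, so it also applies to the expected length of any prefix-free encoding.

The adversary hides a target $\theta$ and biases its labels by about $1/\kappa$ to punish any persistent deviation from $\theta$. A good learner's average play over $\kappa^2$ rounds must then be within $O(\epsilon\kappa)$ of $\theta$. The labels in those rounds reveal only $O(1)$ bits per coordinate, so the remaining information must have been in memory already.

**Corollary 4.2.** *There is an absolute constant $C$ such that, for small $\epsilon=2^{-\ell}$, $d\ge C\ell^2$ and $T\ge C\ell/\epsilon^2$, the least $b$ that guarantees $\mathbb E[\mathrm{Regret}]\le\epsilon dT$ on $\omega$-smooth losses satisfies*

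$$b^*(\epsilon)-21\le b\le b^*(\epsilon)+C\log\ell.$$

*Proof.* Apply Theorem 3.3 with $\epsilon/32$ and the smallest permitted $p$. Since $\kappa$ does not decrease as $\epsilon$ shrinks, $b^*(\epsilon/32)\le b^*(\epsilon)+5$. The lower bound is Theorem 4.1. ∎

For a fixed Hölder class, Eq. (1) gives $b^*(\epsilon)=\frac{1+2\alpha}{1+3\alpha}\ell+O(1)$. For $\alpha=1$, solve for $\epsilon$ and combine with the standard $\Omega(d\sqrt T)$ bound for random linear losses. This gives the tradeoff in Contribution 3. Taking $\epsilon$ of order $T^{-1/2}$ in Theorem 4.1 shows that the constant $\frac38$ in Theorem 3.4 is optimal.

**Storing a Trained Model.** Prediction-time rounding, as used by Golovin et al., gives the first column of Table 1. Round the coordinates of a model $u$ independently and without bias to spacing $\delta$. Changing coordinate $i$ by $\zeta$ raises a loss by at most $\zeta\,\partial_if+|\zeta|\,\omega(|\zeta|)$, and the linear term has mean zero. Hence some grid point has total loss within $\delta\omega(\delta)\sum_i\tau_i$ of that of $u$.

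For Hölder gradients, $\frac1{1+\alpha}\ell+O(1)$ bits therefore suffice. Since $(1+2\alpha)(1+\alpha)-(1+3\alpha)=2\alpha^2$, training has a strictly larger leading constant for every $\alpha\in(0,1]$.

**Hidden State Is Necessary.** A better grid or rounding rule cannot by itself match Theorem 3.3.

**Proposition 4.3.** *Suppose all coordinates are active and the learner's state is just its next play. Suppose this play lies in a fixed set of $2^{bd}$ points and is updated by any rule that uses fresh coins. Then guaranteeing $\mathbb E[\mathrm{Regret}]\le\epsilon dT$ requires $b\ge\log_2(1/\epsilon)-3$, even for linear losses.*

## 5. Conclusions

Equation (1) determines the memory needed for online training against an adaptive adversary, up to $O(\log\log(1/\epsilon))$ bits per coordinate. For logistic regression, the leading term is three quarters of what randomized rounding uses and one and a half times what suffices for the trained model.

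The results are asymptotic, and we make no claim about savings at present word sizes. The lower bound uses adaptivity and does not apply to i.i.d. data. The requirement that $\epsilon$ be small excludes classes that are nearly linear at the target accuracy. We do not know whether the doubly logarithmic term is necessary.

## A. Appendix: Proofs

### A.1 Proof of Theorem 3.1

Adjacent gaps of $\mathcal G$ differ by a factor of at most two. By construction, $K=K(y)$ is a nonnegative integer and

$$K\le k(1-|y|),\qquad\epsilon(K+1)\le\delta_\pm\le2\epsilon(K+1).$$

Since $\eta\le\epsilon/2$, it follows that

$$\frac\eta{\lambda_\pm}\le2\epsilon(K+1),\qquad\lambda_\pm\le\frac{2p}{K+1}\le1. \tag{2}$$

If $k=1$, then $K\equiv0$ and $c\equiv0$. Otherwise $\rho|c|\le z(1-|y|)$ with $z\le1$. In both cases the play is feasible and $k\epsilon\le1$.

Fix a coordinate and index its active rounds by $t=1,\dots,\tau$. Subscripts on state variables give their values at the start of a round. Let $o_t$ indicate $s_t=\sigma_tK_t$, and put

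$$\bar\tau=\mathbb E\tau,\qquad V=\mathbb E\sum_to_tK_t.$$

**Regret of the coarse weight.** Let $w_t=y_t+\eta s_t\in[-1,1]$. Define $\hat\sigma_t=\sigma_t$ if there is no overflow, $\hat\sigma_t=\sigma_t/\lambda_{\sigma_t}(y_t)$ on a jump, and $\hat\sigma_t=0$ on an overflow without a jump. The definition of $\lambda_\pm$ gives

$$w_{t+1}=\mathrm{clip}_1(w_t+\eta\hat\sigma_t).$$

Given the past and $g_t$, the mean of $\hat\sigma_t$ is $-g_t$. By (2), $Q:=\mathbb E\sum_t\hat\sigma_t^2$ satisfies $\eta Q\le2\epsilon(\bar\tau+V)$. Now write

$$\sum_tg_t(w_t-u)=\sum_t\hat\sigma_t(u-w_t)+\sum_t(g_t+\hat\sigma_t)w_t-u\sum_t(g_t+\hat\sigma_t).$$

The first sum is at most $\frac1{2\eta}+\frac\eta2\sum_t\hat\sigma_t^2$ for all $|u|\le1$, by telescoping $(w_t-u)^2$ as in Zinkevich (2003). The second has mean zero. The last is a martingale sum, with expected absolute value at most $\sqrt Q\le\frac1{2\eta}+\frac\eta2Q$. Hence

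$$\mathbb E\max_u\sum_tg_t(w_t-u)\le\frac1\eta+2\epsilon(\bar\tau+V).$$

Replacing $w_t$ by $y_t$ adds $\eta\,\mathbb E\sum_t\sigma_ts_t$. Without an overflow, $\sigma_ts_t\le\frac12(s_{t+1}^2-s_t^2)$. On an overflow, $\sigma_ts_t=K_t$, and the conditional mean of $s_{t+1}^2-s_t^2$ is $-\lambda_{\sigma_t}K_t^2\ge-K_t$. Therefore $\mathbb E\sum_t\sigma_ts_t\le k^2/2+3V/2$. Using $\eta k\le1$ and $\eta\le\epsilon/2$, we get

$$\mathbb E\max_u\sum_tg_t(y_t-u)\le\frac2\eta+2\epsilon\bar\tau+3\epsilon V. \tag{3}$$

**Overflows make $c$ profitable.** Let $o'_t$ indicate $c_t=\sigma_tK_t$. If $o'_t=1$, then $|c_{t+1}|\le|c_t|$. Otherwise $|c_{t+1}|\le|c_t+\sigma_t|$. In both cases,

$$\sigma_tc_t\ge o'_tK_t+\tfrac12(c_{t+1}^2-c_t^2)-\tfrac12.$$

The distance $|s-c|$ starts at zero. Steps 3 and 4 together never increase it, and they decrease it by at least one when $o_t=1$ and $o'_t=0$. Step 5 increases it by at most $k\xi_t$. So $\sum_to_t(1-o'_t)\le k\sum_t\xi_t$, and

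$$\sum_to_tK_t\le\sum_to'_tK_t+k^2\sum_t\xi_t.$$

Since $\mathbb E\sum_t\xi_t=\bar\tau/k^2$ and $c_1=0$, we obtain

$$\mathbb E\sum_t\sigma_tc_t\ge V-\tfrac32\bar\tau. \tag{4}$$

**The correction collects this profit.** Condition on the past, excluding the current bit $a_t$. Condition also on $f_t$ and on the current plays of the other coordinates. The bit $a_t$ has affected none of these, so $a_t\xi_t$ is Bernoulli with mean $p/k^2$.

Let $g^1$ and $g^0$ be the partial derivatives that result when $a_t\xi_t$ is $1$ and $0$. Then $|g^1-g^0|\le\omega(z)$, and $-\mathbb E\sigma_t=\mathbb Eg_t$ lies between them. Because $\rho p/k^2=4\epsilon$, conditionally

$$\mathbb E[g_t(x_t-y_t)]=4\epsilon c_tg^1\le-4\epsilon c_t\,\mathbb E\sigma_t+4\epsilon|c_t|\,\omega(z).$$

The last term is at most $8\epsilon$, by the choice of $k$ or because $c_t=0$. Summing and applying (4) gives

$$\mathbb E\sum_tg_t(x_t-y_t)\le-4\epsilon V+14\epsilon\bar\tau.$$

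Adding (3) proves the theorem. ∎

The proof uses only that the rest of the game cannot consult this coordinate's unused coins. It therefore applies when the other coordinates run different algorithms. It also applies, conditionally, to a freshly started copy that ends at a bounded stopping time not depending on unused coins.

### A.2 Storing the State

**Proof of Lemma 3.2.** Represent $s$ by $K+s$ positive tokens at depths $1,\dots,K+s$ and $K-s$ negative tokens at depths $1,\dots,K-s$. On a step with sign $\sigma$:

- increase the depth of every token of sign $\sigma$ by one, and add a new such token at depth $1$;
- decrease the depth of every other token by one, and delete a token that reaches depth $0$.

A token that reaches depth $2K+1$ *exits* and is removed. This happens exactly when $s$ overflows, and the exiting token has sign $\sigma$. These rules preserve the representation of $s$.

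Mark each token at creation, independently, with probability $\lambda_+(y)$ or $\lambda_-(y)$ according to its sign. Jump exactly when a marked token exits. At the start and after each jump, replace all tokens by $K(y)$ new ones of each sign.

A mark is consulted only when its token exits. So this process has the same law as Algorithm 1, and given the history, the marks of the remaining tokens are still independent with their original probabilities. The same holds for the current bits $a$, jointly over all coordinates.

It suffices to store $m_+$ and $m_-$, where $m_\pm$ is the greatest depth of a marked token of that sign, or $0$ if there is none. On a step with sign $\sigma$:

- set $m_{-\sigma}\leftarrow\max(m_{-\sigma}-1,0)$;
- if $m_\sigma>0$, increment it, and otherwise set it to $1$ with probability $\lambda_\sigma$;
- jump if $m_\sigma=2K+1$.

At the start and after a jump, draw $m_\pm$ as the position of the last success in $K$ independent trials of probability $\lambda_\pm$, or $0$ if all fail.

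When $a=0$, the value of $c$ is unused until $c$ is reset in Step 5. So we need the record $(a,ac,m_+,m_-)$ only when it is nonzero. There are $2K$ tokens, so by (2) this has conditional probability at most $p+2K\cdot\frac{2p}{K+1}\le5p$. ∎

**Proof of Theorem 3.3.** Partition the coordinates into groups with sizes $D\in[\ell/p,\,2\ell/p)$. Give each group room for $\lceil15pD\rceil$ records, stored in coordinate order so that the flags identify their owners.

A group works in epochs. An epoch ends with the round in which its total number of activations reaches $H=D/(p\epsilon^2)$, and all copies in the group then restart. If the group ever needs more records than it has room for, it plays $0$ for the rest of the epoch.

*Memory.* Every power of two $1\le k\le\kappa(p/4)^{1/3}$ meets the two conditions of Section 3.1. The chosen $k$ is therefore at least $\frac12\kappa(p/4)^{1/3}$, and $\log_2|\mathcal G|\le b^*(\epsilon)+O(\log\ell)$. Flags, records and epoch counters add $O(1+p\ell)$ bits per coordinate.

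*Regret.* Condition on the start of an epoch. Couple the execution with one in which this group has unlimited room during the epoch. The two agree until the pool is exceeded.

In the unlimited execution, Lemma 3.2 and a Chernoff bound show that each state needs more than $15pD$ records with probability at most $e^{-5pD}\le e^{-5\ell}$. The group passes through at most $H+1\le3\ell^34^\ell$ states. So the executions differ with probability at most $3\ell^34^\ell e^{-5\ell}\le\epsilon$.

An epoch has at most $2H$ activations. Its linearized regret $\sum_i\max_u\sum_tg_{t,i}(x_{t,i}-u)$ thus has absolute value at most $4H$. Let $N$ be its number of activations in the real execution. By Theorem 3.1 and the coupling, its expected linearized regret is at most

$$\frac{2D}{p\epsilon}+16\epsilon\,(\mathbb EN+2H\epsilon)+8H\epsilon\le\frac{11D}{p\epsilon}+16\epsilon\,\mathbb EN.$$

The group starts at most $1+\sum_i\tau_i/H$ epochs, where the sum is over its coordinates. Summing over epochs and groups, and using $D/(p\epsilon H)=\epsilon$, completes the proof. ∎

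**Proof of Theorem 3.4.** Fix a sufficiently small power of two $p=p(\gamma)$. Each coordinate passes through stages $j=0,1,\dots$. Stage $j$ runs a fresh copy of Algorithm 1 with $\epsilon=2^{-j}$, and it ends after each activation with probability $4^{-j}$.

Let $\bar\tau=\mathbb E\tau_i$, let $n_j$ be the expected length of stage $j$, and let $P_j$ be the probability that it starts. Then $P_{j+1}=4^{-j}n_j$, so $n_j\le\min(4^j,\bar\tau)$. Theorem 3.1 bounds the coordinate's expected linearized regret by

$$\sum_j\Big(\frac{2^{j+1}P_j}p+16\cdot2^{-j}n_j\Big)\le\frac2p+\frac{12}p\sum_j2^{-j}\min(4^j,\bar\tau)\le\frac{2+48\sqrt{\bar\tau}}p.$$

In stage $j$ we have $k=\Omega_{L,p}(2^{j/4})$. So $j$, $y$ and the flag have a prefix-free encoding of length $\frac34j+O(\log(j+2))+O_{L,p}(1)$. The record adds $O(p(j+1))$ bits in conditional expectation.

Each activation increases $4^j$ by $3$ in expectation. By Jensen's inequality, $\mathbb Ej\le\frac12\log_2(1+3\bar\tau)$. Since $\log(j+2)\le pj+O_p(1)$, the bound on expected storage follows.

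For the hard limit, let stage $\ell=\lceil\frac12\log_2T\rceil$ last forever. The bound $n_\ell\le4^\ell$ still holds. Use the groups and pools of the preceding proof, with a single epoch. A given pool is exceeded with probability at most $(2\ell T/p+1)e^{-5\ell}$, which is at most $1/T$ once $T$ exceeds a constant depending on $p$. The same coupling then adds $O(d)$ to the regret and changes each $\mathbb E\tau_i$ by at most one. For smaller $T$, play $0$. ∎

### A.3 Lower Bounds

We use the Shannon lower bound for absolute error (see Cover and Thomas, 2006). Information is measured in bits.

**Lemma A.1.** *Suppose that, given $W$, the coordinates of $U\in\mathbb R^d$ are independent and uniform on intervals of length $2w$. If $\mathbb E\|U-\hat U\|_1\le dD$, then*

$$I(U;\hat U\mid W)\ge d\log_2\frac w{eD}.$$

*Proof.* The differential entropy of $U$ given $W$ is $d\log_2(2w)$. Given $\hat U$ as well, it is at most that of $U-\hat U$. This is at most $d\log_2(2eD)$, the entropy of independent Laplace variables with mean absolute value $D$. ∎

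**Proof of Theorem 4.1.** In the general case, let $k$ be the smallest power of two with $k\ge\kappa$. In the logistic case, let $k$ be the power of two with $4\le\epsilon k^4\le32$. For this proof, put

$$n=k^2,\qquad r=\epsilon k^2,\qquad z=\epsilon k^3,\qquad\beta=\frac1{32k}.$$

In both cases $r\le1$, so $1/r$ is an integer and $T\ge2n$.

*The losses.* Draw $\theta$ uniformly from $[-1,1]^d$. Cut $[-1,1]$ into cells of length $2r$, and let $q_i$ be the center of the cell containing $\theta_i$.

The game has $T$ sweeps, each activating every coordinate once. A sweep is one round in the general case and $d$ rounds in the logistic case. Up to an additive constant, the loss on coordinate $i$ in sweep $t$ is

$$h_{q_i}(x)+\big(\pi(q_i)-Y_{t,i}\big)x,\qquad Y_{t,i}\in\{0,1\}.$$

In the general case, $\pi\equiv\frac12$ and $h_q$ is the Huber function with

$$h_q(q)=0,\qquad h_q'(x)=\frac1{2k}\,\mathrm{clip}_1\!\Big(\frac{x-q}z\Big).$$

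The loss has derivative at most $1$ in absolute value. Over a distance $u$, its derivative changes by at most

$$\tfrac1k\min(u/z,1)\le\omega(z)\min(u/z,1)\le\omega(u).$$

Here we used $\omega(z)\ge2/\kappa\ge2/k$ and concavity. So the loss is $\omega$-smooth.

In the logistic case the loss is $\phi(x)-Y_{t,i}x$, where $\phi(x)=\ln(1+e^x)$. Take $\pi=\phi'$ and $h_q(x)=\phi(x)-\phi(q)-\phi'(q)(x-q)$. On $[-1,1]$ we have $(x-q)^2/12\le h_q(x)\le(x-q)^2/8$.

In both cases $\pi(q)\in[\frac14,\frac34]$, and

$$h_q(x)\ge\frac1{4k}\min\Big\{\frac{(x-q)^2}z,\ |x-q|\Big\},\qquad h_{q_i}(\theta_i)\le4\epsilon. \tag{5}$$

*The adversary.* Let $\Delta_{t,i}=x_{t,i}-\theta_i$. Starting from $v_{1,i}=0$, the adversary draws labels with fresh coins and updates $v$ by

$$\Pr[Y_{t,i}=1]=\pi(q_i)-\beta v_{t,i},\qquad v_{t+1,i}=\mathrm{clip}_1(v_{t,i}+\Delta_{t,i}/z).$$

Given the past, $Y_{t,i}$ is independent of $x_{t,i}$. Comparing the learner with $\theta$ and using (5), the regret guarantee implies

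$$\mathbb E\sum_{t,i}\big[h_{q_i}(x_{t,i})+\beta v_{t,i}\Delta_{t,i}\big]\le5\epsilon dT. \tag{6}$$

*Low regret forces an accurate window.* Fix a coordinate and drop its index. For $|v|\le1$, the projection inequality gives

$$\Delta_t(v-v_{t+1})\le\tfrac z2\big[(v-v_t)^2-(v-v_{t+1})^2\big].$$

Also $\Delta_t(v_{t+1}-v_t)\le M_t:=\min(\Delta_t^2/z,\,2|\Delta_t|)$. Summing over any interval $J$ of sweeps and maximizing over $v$,

$$\sum_{t\in J}v_t\Delta_t\ge\Big|\sum_{t\in J}\Delta_t\Big|-2z-\sum_{t\in J}M_t. \tag{7}$$

If $|x_t-q|\le r$, then $|\Delta_t|\le2r$ and $\beta M_t\le\epsilon/8$. Otherwise $|\Delta_t|\le2|x_t-q|$, and (5) gives $\beta M_t\le\frac12h_q(x_t)$.

Partition the sweeps into intervals of length $n$, allowing shorter first and last intervals. There are at most $T/n+2\le2T/n$ intervals, and $2\beta z=\epsilon n/16$. So (6) and (7) give

$$\mathbb E\sum_i\Big[\frac12\sum_th_{q_i}(x_{t,i})+\beta\sum_J\Big|\sum_{t\in J}\Delta_{t,i}\Big|\Big]\le6\epsilon dT.$$

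Average over the $n$ shifts of the partition. Each of the $T-n+1\ge T/2$ full intervals appears in exactly one shift. Hence there is a fixed $t_0$ such that $\bar x=\frac1n\sum_{t=t_0}^{t_0+n-1}x_t$ satisfies

$$\mathbb E\Big[\frac12\sum_ih_{q_i}(x_{t_0,i})+\beta\|\bar x-\theta\|_1\Big]\le12\epsilon d.$$

By (5), $|x-q|\le r+4k^2h_q(x)$. We conclude that

$$\mathbb E\|x_{t_0}-q\|_1\le97\,rd,\qquad\mathbb E\|\bar x-\theta\|_1\le384\,\epsilon kd. \tag{8}$$

*The accuracy must come from memory.* Let $S$ be the state before sweep $t_0$, and let $R$ be all of the learner's random bits, which are independent of $\theta$. Since $q$ is a function of $\theta$,

$$bd\ge H(S)\ge I(q;S\mid R)+I(\theta;S\mid q,R). \tag{9}$$

For the first term, draw a fresh uniform point $\theta'$ from the cell of $q$. It is uniform on the cube, and $\mathbb E\|x_{t_0}-\theta'\|_1\le98rd$. Lemma A.1 and data processing give $I(q;x_{t_0}\mid R)\ge d\log_2\frac1{98er}$.

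In the general case, $x_{t_0}$ is determined by $S$ and $R$. In the logistic case it is determined by these and the $d$ labels of sweep $t_0$. Either way,

$$I(q;S\mid R)\ge d\log_2\frac1{98er}-d. \tag{10}$$

For the second term, let $\mathbf Y$ be the $nd$ labels in the window. Given $\theta$, $R$ and all earlier labels, each label is Bernoulli with mean within $\beta$ of $\pi(q_i)$. Its divergence from $\mathrm{Bernoulli}(\pi(q_i))$ is at most

$$\frac{\beta^2\log_2e}{\pi(q_i)(1-\pi(q_i))}\le8\beta^2.$$

This reference law depends only on $q$. The chain rule and convexity of divergence therefore give

$$I(\theta;\mathbf Y\mid S,q,R)\le8\beta^2nd=d/128.$$

The average $\bar x$ is determined by $(S,q,R,\mathbf Y)$. By Lemma A.1 and (8),

$$I(\theta;S\mid q,R)\ge I(\theta;\bar x\mid q,R)-\frac d{128}\ge d\log_2\frac r{384e\,\epsilon k}-\frac d{128}. \tag{11}$$

Combining (9)–(11) gives $b\ge\log_2\frac1{\epsilon k}-19.1$. Finally, $k<2\kappa$ in the general case and $k\le(32/\epsilon)^{1/4}$ in the logistic case. ∎

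**Proof of Proposition 4.3.** Draw $\theta$ uniformly from the cube. Let $\mu_t$ be the conditional mean of $x_t$ given the earlier rounds. The adversary plays $f_t(x)=\sum_i\mathrm{sign}(\mu_{t,i}-\theta_i)\,x_i$, with signs in $\{-1,+1\}$.

The expected regret is at least $\sum_t\mathbb E\|\mu_t-\theta\|_1$, so some $t$ has $\mathbb E\|\mu_t-\theta\|_1\le\epsilon d$. The vector $\mu_t$ is a function of $x_{t-1}$ and $f_{t-1}$, so it takes at most $2^{(b+1)d}$ values. Lemma A.1 gives $b+1\ge\log_2\frac1{e\epsilon}$. ∎
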